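# Positive matrices subject to infinitely many local linear restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

By a theorem of Ambrozie, finitely many independent linear conditions on a matrix have a positive definite solution exactly when a convex function $V$ has a critical point, and this point yields the maximum entropy solution. We prove a version that is independent of the size of the system and holds for infinite systems. The conditions are assumed uniformly independent, and the balls of radius $r$ in the graph of their supports have at most $v(r)$ points.

Suppose that $\sum_r(\ln v(r)/v(r))^{1/2}=\infty$, as for conditions of bounded range on $\mathbb Z$ or $\mathbb Z^2$. Then a solution with $mI\le X\le MI$, for some $m,M>0$, exists if and only if $V$ has a bounded critical point. This point is unique and is bounded independently of the size. For fixed constants and accuracy it is computable in time linear in the size.

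Whenever the series converges there are counterexamples of growth $O(v)$, and there is one in $\mathbb Z^3$. For completion problems, and for conditions having a strictly positive combination with bounded coefficients, subexponential growth suffices for the theorem, and no exponential rate does.

Key words: positive definite completions, maximum entropy, infinite matrices, volume growth

AMS subject classifications: Primary 15A83; Secondary 47A57, 90C25

## Introduction

We study the positive solutions $X$ of a system

$$\operatorname{tr}(A_jX)=\beta_j\qquad(j\in J),\tag{1}$$

where the $A_j$ are linearly independent selfadjoint matrices and the $\beta_j$ are real. Write $A_x=\sum_jx_jA_j$ and $b_j=e\beta_j$. For $l\times l$ matrices, Ambrozie [2, Theorem 2] proved that (1) has a solution $X>0$ if and only if the strictly convex function

$$V(x)=\operatorname{tr}e^{A_x}-\sum_jb_jx_j$$

has a critical point $x^0$ (equivalently, tends to $+\infty$ at infinity). The matrix $X_0=e^{A_{x^0}-I}$ is then the solution that maximizes $-\operatorname{tr}(X\ln X)$. He proposed to approximate $x^0$ by conjugate gradients, at a cost of $O(l^3)$ operations per step.

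This theorem gives little information about large systems. Suppose that (1) has a solution with $mI\le X\le MI$. The inequality $V(x^0)\le V(0)$ yields only $\operatorname{tr}|A_{x^0}|\le Cl$, with $C=C(m,M)$. So $X_0$ may have an exponentially small eigenvalue, there is no uniform bound on the number of steps, and one cannot pass to infinite matrices. We ask when the theorem holds uniformly in $l$, for restrictions that each involve only a few entries.

The exponential form of the solution goes back, for density matrices, to Wichmann [19]. In finite dimension it has been extended to singular solutions by Weis [18], and to other trace functionals by Caputo, Gerolin, Monina, Pelikh and Portinale [6]. The results of Borwein and Lewis [4] and Georgiou [10] on finitely many moments of a density cover translation invariant data on a lattice.

For the determinant in place of the entropy, band and chordal completions are given by explicit formulas [3]. That approach is known to break down on $\mathbb Z^3$, even for invariant data [13]; see Example 11.

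Several quantitative results are related to our question. Straszak and Vishnoi [15] bound the multipliers polynomially in the size, in the diagonal case and under an assumption on the facets of the moment polytope. Cai and Lindsey [5] obtain dimension-independent rates for a dual gradient method, for particular families of restrictions. Decay of sensitivity in optimization on graphs [14] is known under uniform regularity at the solution, and volume-independent stability of Gibbs states [16] is known for parameters in a bounded set.

Our main task is to *derive* a bound on $x^0$ from the mere existence of a well-conditioned solution, with no invariance or chordality. We also determine the volume growth under which this is possible. To our knowledge both results are new.

Some of the tools are borrowed. We use the decay of inverses of band matrices [8] and conjugation by exponential weights [7]. One weight is defined by a metric in the manner of Agmon [1], although here the metric depends on the unknown solution. Localized energy estimates with a change of behaviour above dimension two are familiar for gradient equations on unbounded domains [9].

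## Main results

Let $S$ be a finite or countable set. The $A_j$ are real or complex selfadjoint matrices indexed by $S$, each with finitely many nonzero entries. Solutions of (1) are bounded operators on $\ell^2(S)$. We call $X$ *strictly positive* if $X\ge mI$ for some $m>0$.

We assume that the $A_j$ are *uniformly independent*: for some $\gamma>0$ and all finitely supported real $x$,

$$\|A_j\|_2\le1,\qquad \|A_x\|_2\ge\gamma\|x\|_2 .\tag{2}$$

For matrices, $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

Let $S_j$ be the set of indices of the nonzero rows of $A_j$, and fix $s_j\in S_j$. Two distinct indices are *adjacent* if they lie in a common $S_j$. Let $d$ be the distance in this graph, infinite between components, and let $B(s,r)$ be the closed balls. We assume that

$$\operatorname{card}B(s,r)\le v(r)\qquad(s\in S,\ r=0,1,2,\dots),\tag{3}$$

where $v$ is nondecreasing and $3\le v(r)<\infty$. We call $v$ *subexponential* if $\inf_{r\ge1}r^{-1}\ln v(r)=0$. If $S\subset\mathbb Z^\nu$ and the $S_j$ have bounded diameter, one can take $v(r)=C(1+r)^\nu$.

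The system is a *completion problem* if each $A_j$ has either one nonzero entry, on the diagonal, or one pair of nonzero entries, off the diagonal. For the usual prescription of entries the $A_j$ can be taken orthonormal, so that (2) holds with $\gamma=1$.

By linear independence, an index lies in at most $v(1)^2$ of the sets $S_j$. Hence $A_x$ is defined for every bounded $x$, and $\|A_x\|\le v(1)^3\|x\|_\infty$. When $S$ is infinite $V$ is not defined, but its gradient

$$\nabla V(x)=\big(\operatorname{tr}(A_je^{A_x})-b_j\big)_{j\in J}$$

still is. A *bounded critical point* of $V$ is an $x\in\ell^\infty(J)$ with $\nabla V(x)=0$.

**1 Theorem** *Assume (2), (3) and one of the following hypotheses:*

(H1) $\displaystyle\sum_{r}\sqrt{\frac{\ln v(r)}{v(r)}}=\infty$;

(H2) *$v$ is subexponential and (1) is a completion problem;*

(H3) *$v$ is subexponential and $A_y\ge I$ for some bounded $y$.*

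*Then (1) has a strictly positive solution if and only if $V$ has a bounded critical point $x^0$. In this case $x^0$ is unique, and $X_0=e^{A_{x^0}-I}$ solves (1).*

*If some solution satisfies $mI\le X\le MI$ with $m>0$, then*

$$\|x^0\|_\infty\le R_0,$$

*where $R_0$ depends only on $v,\gamma,m,M$ and, under (H3), on $\|y\|_\infty$. In particular $\|X_0\|$ and $\|X_0^{-1}\|$ are bounded in terms of these data.*

*Finally, $X_0$ maximizes the entropy in the following sense. If $X\ge0$ is another solution and $X-X_0$ is of trace class, then $X\ln X-X_0\ln X_0$ is of trace class and has positive trace.*

After scaling, every finite independent system satisfies (2), (3) and (H1) with a constant $v$. Thus Theorem 1 contains [2, Theorem 2]. Hypothesis (H1) holds for $v$ of order $r^2\ln^3r$, and fails for $v$ of order $r^2\ln^{3+\varepsilon}r$.

Let $\Pi_R$ denote truncation of each coordinate to $[-R,R]$.

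**2 Theorem** *Under the hypotheses of Theorem 1, suppose that (1) has a solution with $mI\le X\le MI$, $m>0$. There are $C,c,h>0$ and $\theta\in(0,1)$, depending only on the same data as $R_0$, with the following properties.*

(a) *If $\tilde\beta$ also admits a solution between $mI$ and $MI$, the corresponding $\tilde x^0$ and $\tilde X_0$ satisfy*

$$|x^0_j-\tilde x^0_j|\le C\sup_ie^{-c\,d(s_i,s_j)}|\beta_i-\tilde\beta_i|,\qquad\|X_0-\tilde X_0\|\le C\|\beta-\tilde\beta\|_\infty .$$

(b) *The iteration $x^1=0$, $x^{k+1}=\Pi_{R_0}(x^k-h\nabla V(x^k))$ satisfies $\|x^k-x^0\|_\infty\le C\theta^k$.*

(c) *If $\operatorname{card}S=l<\infty$ and $0<\varepsilon\le\frac12$, then $x^0$ and $X_0$ can be computed within $\varepsilon$, in the supremum and operator norms respectively, with at most $Cl\,k^2v(k)$ arithmetic operations and comparisons. Here $k=\lceil C\ln(1/\varepsilon)\rceil$.*

The growth conditions in Theorem 1 cannot be weakened.

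**3 Theorem** (a) *Suppose that the series in (H1) converges. Then there are constants $C,c,\gamma,m,M>0$ and finite systems of arbitrarily large size $l$, with diagonal $A_j$, such that:*

- *(2) holds, and (3) holds with $Cv$ in place of $v$;*
- *there is a solution with $mI\le X\le MI$;*
- *the maximum entropy solution has an eigenvalue at most $e^{-cl}$.*

*Their direct sum has a strictly positive solution and no bounded critical point. Such systems also exist with $S\subset\mathbb Z^3$ and sets $S_j$ of bounded diameter.*

(b) *For every $\varepsilon>0$ there are two systems that satisfy (2) and (3), with $v(r)=C_\varepsilon e^{\varepsilon r}$, and have strictly positive solutions, such that:*

- *the first has $A_y\ge I$ for a bounded $y$, and has no bounded critical point;*
- *the second is a completion problem with prescribed diagonal, and has either no bounded critical point or more than one.*

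We begin with the estimates needed for Theorem 1. Until the end of the proof of Theorem 2, we assume (2) and (3) with $v$ subexponential; note that (H1) implies the latter. Unless stated otherwise, $C$ and $c$ denote positive constants depending only on the data listed in Theorem 1.

For every $r_0\ge1$ we have $\operatorname{card}B(s,r)\le v(r_0)^{1+r/r_0}$. Choosing $r_0$ with $\ln v(r_0)\le\eta r_0/2$, we get

$$\sum_te^{-\eta d(s,t)}+\sum_je^{-\eta d(s,s_j)}\le K(\eta)<\infty\qquad(\eta>0),\tag{4}$$

where $K(\eta)$ depends only on $v$ and $\eta$.

An *$\eta$-weight* is a function $w:S\to[0,\infty)$ with $w(s)\le e^\eta w(t)$ for all adjacent $s,t$. For a selfadjoint $A$, we write $A_\pm$ for its positive and negative parts and $|A|=A_++A_-$.

**4 Lemma** *There are $\eta_0\in(0,1]$ and $C_1$, depending only on $v,\gamma$, such that for every $\eta_0$-weight $w$ and every bounded $x$,*

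$$\sum_jw(s_j)|x_j|\le C_1\sum_sw(s)\,|A_x|_{ss}.$$

*Proof* The Gram matrix $G=[\operatorname{tr}(A_iA_j)]$ has entries of modulus at most $1$. At most $\Gamma=v(1)^3$ entries in each row are nonzero, and $G_{ij}=0$ if $d(s_i,s_j)>2$. Thus $\gamma^2I\le G\le\Gamma I$ on $\ell^2(J)$.

In the series $G^{-1}=\Gamma^{-1}\sum_k(I-G/\Gamma)^k$, the $(i,j)$ entry of the $k$th term vanishes for $2k<d(s_i,s_j)$. Hence $|(G^{-1})_{ij}|\le Ce^{-2\eta_0d(s_i,s_j)}$ for a suitable $\eta_0\in(0,1]$. By (4), the identity $x=G^{-1}(Gx)$ holds for bounded $x$, with absolutely convergent sums. Therefore

$$\sum_iw(s_i)|x_i|\le CK(\eta_0)\sum_jw(s_j)|(Gx)_j|.$$

Splitting $A_j$ and $A_x$ into positive and negative parts gives

$$|(Gx)_j|=|\operatorname{tr}(A_jA_x)|\le\operatorname{tr}(|A_j|\,|A_x|)\le\sum_{s\in S_j}|A_x|_{ss}.$$

The lemma follows, since $w(s_j)\le e\,w(s)$ for $s\in S_j$ and each $s$ lies in at most $v(1)^2$ sets $S_j$. ∎

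For a weight $w$, let $W$ be the diagonal matrix with entries $w(s)$. Let $w_j$ be the mean of $w$ on $S_j$, and put $\delta_j=\max_{S_j}w-\min_{S_j}w$. For an $\eta$-weight with $\eta\le1$ we have $\delta_j\le2\eta\min_{S_j}w$.

**5 Lemma** *Let $w$ be a summable $1$-weight, let $x$ be bounded, and let $Y\ge0$ be a bounded operator. Each of the numbers*

$$\operatorname{Re}\operatorname{tr}(WA_xY),\qquad\operatorname{tr}(W^{1/2}A_xW^{1/2}Y)$$

*differs from $\sum_jw_jx_j\operatorname{tr}(A_jY)$ by at most $\sum_j\delta_j|x_j|\sum_{s\in S_j}Y_{ss}$. For a completion problem the first difference is zero.*

*Proof* Both numbers are absolutely convergent sums

$$\sum_jx_j\sum_{s,t\in S_j}\omega(s,t)(A_j)_{st}Y_{ts},$$

where $\omega(s,t)$ is the arithmetic, respectively the geometric, mean of $w(s)$ and $w(t)$. On $S_j\times S_j$ we have $|\omega-w_j|\le\delta_j$. The Cauchy–Schwarz inequality, (2) and $|Y_{ts}|^2\le Y_{ss}Y_{tt}$ give

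$$\sum_{s,t}|(A_j)_{st}Y_{ts}|\le\sum_{s\in S_j}Y_{ss}.$$

For a completion problem, the arithmetic mean equals $w_j$ wherever $(A_j)_{st}\ne0$. ∎

In the next two statements we assume that $b_j=\operatorname{tr}(A_jZ)$ for some $Z$ with $mI\le Z\le MI$, $m>0$, and that $x$ is a bounded critical point. We put

$$A=A_x,\qquad u(s)=(e^A)_{ss},\qquad\Phi(u)=(2+u)\ln(2+u).$$

**6 Lemma** *There are $\eta_1\in(0,\eta_0]$ and $C_2$, depending only on $v,\gamma,m,M$, with the following property. If $w$ is a summable $\eta_1$-weight and*

$$\delta_j\max_{S_j}u\le\eta_1w(s_j)\qquad(j\in J),\tag{5}$$

*then*

$$\sum_jw(s_j)|x_j|+\sum_sw(s)\Phi(u(s))\le C_2\sum_sw(s).\tag{6}$$

*For a completion problem, (5) is not needed.*

*Proof* Put $\Sigma=\sum_jw(s_j)|x_j|$, which is finite. Apply Lemma 5 to its first number with $Y=e^A$, and to its second with $Y=Z$. Since $\operatorname{tr}(A_je^A)=\operatorname{tr}(A_jZ)$ for all $j$,

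$$\operatorname{tr}(WAe^A)\le\operatorname{tr}(W^{1/2}AW^{1/2}Z)+\eta_1v(1)(1+2M)\Sigma .$$

Condition (5) is used only for the first error, which vanishes for a completion problem. Also

$$\operatorname{tr}(W^{1/2}AW^{1/2}Z)\le M\operatorname{tr}(WA_+)-m\operatorname{tr}(WA_-).$$

Choose $\eta_1$ so that $\eta_1v(1)(1+2M)\le m/(2C_1)$. With $\psi(\lambda)=\lambda e^\lambda-M\lambda_++m\lambda_-$, we obtain

$$\sum_sw(s)\psi(A)_{ss}\le\frac m{2C_1}\Sigma .$$

Considering $\lambda\le0$ and $\lambda\to+\infty$ shows that $\psi(\lambda)\ge m|\lambda|+\frac12\Phi(e^\lambda)-C$ on $\mathbb R$. As $\Phi$ is convex, $\Phi(e^A)_{ss}\ge\Phi(u(s))$. By Lemma 4, the left side above is therefore at least

$$\frac m{C_1}\Sigma+\frac12\sum_sw(s)\Phi(u(s))-C\sum_sw(s).$$

This proves (6). ∎

**7 Proposition** *Under any of (H1)–(H3), $\|x\|_\infty$ is bounded by a constant depending only on $v,\gamma,m,M$ and, under (H3), on $\|y\|_\infty$.*

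*Proof* Fix $o\in S$. It suffices to find a weight satisfying (6), with $w(o)=1$ and $\sum_sw(s)\le C$. Taking $o=s_j$ then gives $|x_j|\le C_2C$.

*Case (H2).* Take $w(s)=e^{-\eta_1d(o,s)}$ and use (4).

*Case (H3).* Let $w(s)=e^{-\eta d(o,s)}$ with $\eta\le1$. By $A_y\ge I$ and Lemma 5,

$$\sum_sw(s)u(s)\le\operatorname{tr}(W^{1/2}A_yW^{1/2}e^A)\le\sum_jw_jy_jb_j+2\eta\,v(1)^2\|y\|_\infty\sum_sw(s)u(s).$$

These sums are finite, and $|b_j|\le v(1)M$. For a small fixed $\eta$ we obtain $u(o)\le C$. This holds for every $o$. After decreasing $\eta$, the weight $w$ therefore satisfies all the hypotheses of Lemma 6, and (4) applies.

*Case (H1).* Here no bound on $u$ is available in advance, so we adapt the weight to $u$.

For adjacent $s,t$, let $U(s,t)$ be the maximum of $2+u(z)$ over all $z$ that lie together with $s$ and $t$ in some $S_j$. Put $\eta=\eta_1/2$ and give the edge $\{s,t\}$ the length $\eta/U(s,t)$. Let $\Delta(s)$ be the resulting distance from $o$ to $s$, and set $w=e^{-\Delta}$. From now on we work in the component of $o$, outside which $w=0$.

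Since $x$ is bounded, the edge lengths have a positive lower bound. Thus $w$ is a summable $\eta_1$-weight. Also

$$\delta_j\le\frac{2\eta\,w(s_j)}{2+\max_{S_j}u},$$

so (5) holds, and hence so does (6). It remains to bound $\Omega=\sum_sw(s)$ independently of $x$.

For $s\neq o$, let $\pi s$ be the predecessor of $s$ on a shortest path from $o$, for the new lengths. Write $U(s)=U(s,\pi s)$. Then

$$w(s)=e^{-\eta/U(s)}w(\pi s).$$

Let $n(s)$ be the integer with $\pi^{n(s)}s=o$. Clearly $n(s)\ge d(o,s)$.

For each $t\neq o$ there is $z\in B(t,1)$ with $U(t)\ln U(t)=\Phi(u(z))$. So (6) gives

$$\sum_{t\ne o}w(t)U(t)\ln U(t)\le C\Omega .\tag{7}$$

The function $g(i)=\sqrt{(\ln i)/i}$ decreases on $[3,\infty)$. Put $\tau_r=g(v(r))$. We claim that

$$\sum_sw(s)\sum_{0\le r<n(s)}\tau_r\le C_3\Omega,\tag{8}$$

with $C_3$ depending only on $v,\gamma,m,M$.

For a pair $(s,r)$ in this sum, put $t=\pi^rs$ and $\varphi_r=w(s)/w(t)\le1$. Call the pair of the *first kind* if $\tau_r\le\sqrt{\varphi_r}/U(t)$, and of the *second kind* otherwise.

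For fixed $s$ we have $\varphi_0=1$ and

$$\sqrt{\varphi_r}-\sqrt{\varphi_{r+1}}=\sqrt{\varphi_r}\,\big(1-e^{-\eta/(2U(t))}\big)\ge\frac{\eta\sqrt{\varphi_r}}{4U(t)} .$$

By telescoping, the pairs of the first kind contribute at most $4\Omega/\eta$ to (8).

A pair of the second kind has $\varphi_r<U(t)^2\tau_r^2$, and hence

$$w(s)\tau_r\le w(t)\min\{\tau_r,\ U(t)^2\tau_r^3\}.$$

Fix $t\ne o$, write $U=U(t)\ge2$, and list all pairs $(s,r)$ with $\pi^rs=t$ in nondecreasing order of $r$. If $(s,r)$ is the $i$th pair, the first $i$ pairs give distinct points of $B(t,r)$. So $v(r)\ge i$, and $\tau_r\le g(\max\{i,3\})$. With $i_0=\lceil3U^2\ln U\rceil$,

$$\sum_{i\ge3}\min\{g(i),U^2g(i)^3\}\le2\sqrt{i_0\ln i_0}+CU^2\frac{(\ln i_0)^{3/2}}{\sqrt{i_0}}\le CU\ln U .$$

The terms $i=1,2$ add at most $2$. Thus the pairs of the second kind with a given $t$ contribute at most $Cw(t)U(t)\ln U(t)$. Now (7) proves (8).

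By (H1) there is $n_0$, depending only on $v$ and $C_3$, with $\sum_{r<n_0}\tau_r\ge2C_3$. By (8), the points with $n(s)\ge n_0$ carry at most half of $\Omega$. The remaining points lie in $B(o,n_0)$ and have $w\le1$. Therefore $\Omega\le2v(n_0)$. ∎

For $\eta>0$ and $o\in S$ put

$$\|x\|_o=\Big(\sum_je^{-2\eta d(o,s_j)}x_j^2\Big)^{1/2}.$$

By (4), $\sup_o\|x\|_o$ is a norm equivalent to $\|x\|_\infty$, with constants depending only on $v$ and $\eta$.

**8 Lemma** *For every $R>0$ there are $h,\eta>0$ and $\theta\in(0,1)$, depending only on $v,\gamma,R$, with the following property. For bounded $b$, let $T_bx=\Pi_R(x-h\nabla V(x))$, where $V$ is formed with $b$. Then*

$$\|T_bx-T_{\tilde b}\tilde x\|_o\le\theta\|x-\tilde x\|_o+h\|b-\tilde b\|_o$$

*for all $x,\tilde x\in[-R,R]^J$ and $o\in S$. Consequently $T_b$ has a unique fixed point $x(b)$ in $[-R,R]^J$, and*

$$\|x(b)-x(\tilde b)\|_o\le\frac h{1-\theta}\|b-\tilde b\|_o .\tag{9}$$

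*Proof* In this proof the constants depend on $v,\gamma,R$. For $x\in[-R,R]^J$ and $A=A_x$, the Hessian of $V$ is the real symmetric matrix

$$H_{ij}=\int_0^1\operatorname{tr}\big(A_ie^{\tau A}A_je^{(1-\tau)A}\big)\,d\tau .$$

Since $(A^k)_{st}=0$ for $k<d(s,t)$, we have $|(e^{\tau A})_{st}|\le e^{e\|A\|}e^{-d(s,t)}$ for $0\le\tau\le1$. Hence $|H_{ij}|\le Ce^{-d(s_i,s_j)}$, and $H$ is bounded on $\ell^2(J)$ by (4) and Schur's test. For finitely supported $\xi$,

$$\langle H\xi,\xi\rangle=\int_0^1\|e^{\tau A/2}A_\xi e^{(1-\tau)A/2}\|_2^2\,d\tau\ge e^{-\|A\|}\gamma^2\|\xi\|_2^2 .$$

Thus $c_0I\le H\le C_0I$, with constants $0<c_0\le C_0$ valid on the whole box.

By Duhamel's formula, $\nabla V(x)-\nabla V(\tilde x)=\bar H(x-\tilde x)$, where $\bar H$ is the average of $H$ on the segment from $\tilde x$ to $x$. It satisfies the same bounds.

Restrict to the component of $o$, and let $D$ be diagonal with entries $e^{-\eta d(o,s_j)}$. The $(i,j)$ entry of $D\bar HD^{-1}-\bar H$ has modulus at most

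$$Ce^{-d(s_i,s_j)}\big(e^{\eta d(s_i,s_j)}-1\big).$$

For $\eta\le\frac12$, Schur's test bounds the norm of this matrix by $C\eta$. Take $\eta$ so small that this bound is at most $c_0/2$, and take $h=1/C_0$. Then

$$\|D(I-h\bar H)D^{-1}\|\le1-hc_0/2=:\theta .$$

As $\Pi_R$ is $1$-Lipschitz in each coordinate, the first inequality follows. The rest is Banach's fixed point theorem for the norm $\sup_o\|\cdot\|_o$. ∎

**Proof of Theorem 1** A bounded critical point $x^0$ gives the strictly positive solution $X_0$, and in particular $b$ is bounded. Two bounded critical points are fixed points of the same $T_b$ when $R$ is large, so they coincide.

Conversely, let $X$ be a solution with $mI\le X\le MI$. For $0\le\tau\le1$ put

$$Z_\tau=(1-\tau)I+\tau eX,\qquad b_j(\tau)=\operatorname{tr}(A_jZ_\tau).$$

The spectra of the $Z_\tau$ lie between $\min\{1,em\}$ and $\max\{1,eM\}$. Let $R_0>0$ be the bound of Proposition 7 for these two constants, and apply Lemma 8 with $R=R_0+1$.

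By (9), the function $\tau\mapsto\|x(b(\tau))\|_\infty$ is continuous. It vanishes at $\tau=0$. It takes no value in $(R_0,R)$, because a fixed point with $\|x\|_\infty<R$ is a critical point, to which Proposition 7 applies. Hence its value at $\tau=1$ is at most $R_0$, and $x^0=x(b(1))$ is the required critical point.

For the last assertion, let $Y=X-X_0\ne0$ be of trace class, where $X\ge0$ is now the competing solution. Put $X_\tau=X_0+\tau Y$, $f(\lambda)=\lambda\ln\lambda$ and

$$\phi(\tau)=\operatorname{tr}\big(f(X_\tau)-f(X_0)\big).$$

We first check that $\phi$ is defined and continuous on $[0,1]$. Choose $m_0>0$ with $X_0\ge m_0I$. On an interval containing all the spectra, write $f=f_1+f_2$, where $f_1$ is smooth with compact support and $f_2$ vanishes to the right of $m_0/2$. Fourier inversion and Duhamel's formula give the trace norm estimate

$$\|f_1(X_\tau)-f_1(X_{\tau'})\|_1\le\text{const}\cdot|\tau-\tau'|\,\|Y\|_1 .$$

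Since $X_\tau\ge m_0I-|Y|$ and $Y$ is compact, the operators $f_2(X_\tau)$ have bounded rank. They depend continuously on $\tau$ in norm, hence in trace norm.

For $\tau<1$ the operator $X_\tau$ is strictly positive, and the holomorphic functional calculus gives

$$\phi'(\tau)=\operatorname{tr}\big((I+\ln X_\tau)Y\big),\qquad\phi''(\tau)=\int_0^\infty\operatorname{tr}\big(((X_\tau+\lambda I)^{-1}Y)^2\big)\,d\lambda>0 .$$

The partial sums of $A_{x^0}$ are uniformly bounded and converge strongly. So

$$\phi'(0)=\operatorname{tr}(A_{x^0}Y)=\sum_jx_j^0\operatorname{tr}(A_jY)=0,$$

and therefore $\phi(1)>0$. ∎

**Proof of Theorem 2** Apply Lemma 8 with $R=R_0$. The fixed points for $b$ and $\tilde b$ are $x^0$ and $\tilde x^0$. By (4),

$$\|b-\tilde b\|_o\le K(\eta)^{1/2}\sup_ie^{-\eta d(o,s_i)/2}|b_i-\tilde b_i| .$$

So (9) with $o=s_j$ gives the first estimate in (a). The second follows because the exponential is Lipschitz on bounded sets of operators. Part (b) is the contraction property.

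For (c), perform $k$ iterations with $e^{A_x}$ replaced by its Taylor polynomial of degree $k$. The iterates stay in the box, and each gradient has error at most $Ce^{-k}$ in the supremum norm. By the contraction property, the final error is at most $C(\theta^k+e^{-k})$. One more evaluation of the polynomial approximates $X_0$ to the same order.

Column $s$ of the polynomial is obtained from $k$ products of $A_x$ with vectors supported in $B(s,k)$. This costs at most $Ckv(k)$ operations. There are $l$ columns and $k+1$ evaluations, and $\operatorname{card}J\le v(1)^2l$. ∎

The diagonal counterexamples come from one construction. Let $\mathcal T$ be a finite tree with root $o$, and write $t'$ for the parent of $t$. Let $p_t>0$ $(t\in\mathcal T)$ and $0<\sigma\le1$ be given, and put $p_{o'}=0$. Define, starting from the leaves,

$$a_t=\frac{p_{t'}+\sigma}{p_t},\qquad F_t=\frac{p_t}{p_t+\sigma}\sum_{s:\,s'=t}F_s-p_t\ln p_t .\tag{10}$$

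Let $S$ consist of two indices $t,t^*$ for each vertex. Let $E_s$ denote the diagonal matrix units, with $E_{o'}=0$, and set

$$A_t=a_tE_t-E_{t'}+E_{t^*}.$$

**9 Lemma** *Suppose that $a_t\le11$ and $F_t\ge0$ for all $t$. Then there are data $b_t$ such that:*

- *the equations $\operatorname{tr}(A_tZ)=b_t$ have a solution with $(\sigma/22)I\le Z\le3I$;*
- *at the critical point $x$ of $V$, the matrix $A_x$ has the eigenvalue $-F_o/\sigma$.*

*After division of all $A_t$ and $b_t$ by $12$, condition (2) holds with $\gamma=1/12$.*

*Proof* Put $x_t=-F_t/(p_{t'}+\sigma)\le0$. Then $(A_x)_{t^*t^*}=x_t$, and by (10),

$$(A_x)_{tt}=a_tx_t-\sum_{s'=t}x_s=\ln p_t .$$

So $x$ is the critical point for $b_t=\operatorname{tr}(A_te^{A_x})=\sigma+e^{x_t}\in[\sigma,2]$, and $x_o=-F_o/\sigma$.

Take $Z$ diagonal with $Z_{tt}=\sigma/22$. The equations then determine $Z_{t^*t^*}\in[\sigma/2,3]$. Finally $\|A_t\|_2\le12$, and the entries at the indices $t^*$ show that $\|A_\xi\|_2\ge\|\xi\|_2$. ∎

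The map $t,t^*\mapsto t$ does not increase distances. So the balls of this system are at most twice as large as those of $\mathcal T$.

**Proof of Theorem 3** (a) *Choice of the branching numbers.* By Cauchy condensation, $\sum_k2^kg(v(2^k))<\infty$. In particular $v(2^k)\ge4^k$ for large $k$, and so

$$\sum_k2^k\sqrt{k/v(2^k)}<\infty .$$

Put $N_0=1$ and $N_k=B_kN_{k-1}$, where $B_k$ is the largest integer in $\{1,\dots,8\}$ with $B_kN_{k-1}\le v(2^k)$. Let $\varepsilon_k=2^k\sqrt{k/N_k}$ for $k\ge1$. Either $B_k=8$ or $2N_k>v(2^k)$. Therefore, for $k\ge3$,

$$\varepsilon_k\le\tfrac{\sqrt3}2\,\varepsilon_{k-1}+2^k\sqrt{2k/v(2^k)} .$$

Hence $E:=\sum_k\varepsilon_k<\infty$. In particular $N_k\ge c4^k$.

*The trees.* The tree $\mathcal T_n$ has distinguished vertices, called nodes, of levels $0,\dots,n$. The root is the node of level $n$. Each node of level $k\ge1$ is joined to $B_k$ nodes of level $k-1$ by separate paths of length $3\cdot2^{k-1}$. The vertices of these paths, except their lower endpoints, are said to be of *type* $k$.

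The subtree of a node of level $k$ has $N_k$ leaves. Its number of vertices is at most

$$N_k+\sum_{i\le k}3\cdot2^{i-1}N_k/N_{i-1}\le CN_k .$$

Consider a ball of radius $r\ge1$, and let $k\ge1$ be minimal with $3\cdot2^{k-1}>2r$. If $k\ge2$ then $2^{k-2}\le r$ and $N_k\le64N_{k-2}$. So in all cases $N_k\le64v(r)$.

If the ball contains a node of level less than $k$, it lies in the subtree of a node of level $\min\{k,n\}$, and has at most $CN_k$ points. Otherwise it contains at most one node, and has at most $18r+1$ points. In both cases its size is at most $Cv(r)$.

*The data.* Put $p_t=1/e$ at the leaves. At vertices of type $k$ put

$$p_t=P_k:=\max\{1,\ \delta\sqrt{N_k/k}\},$$

where $\delta,\sigma\in(0,1]$ are chosen so that $13\delta E\le1/(4e)$ and $3\sigma E\le\delta$. Since $P_1\le\sqrt8$ and $P_{k+1}\le\sqrt8P_k$, we have $a_t\le e(\sqrt8+1)<11$.

By (10), $F_t$ is the sum of the terms $-p_s\ln p_s$ over the subtree of $t$, each multiplied by the factors $p_z/(p_z+\sigma)$ for $z$ on the path from $s$ to $t$, excluding $s$. Each such product is at most $1$ and at least

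$$1-\sigma\sum_k\frac{3\cdot2^{k-1}}{P_k}\ge1-\frac{3\sigma E}{2\delta}\ge\frac12 .$$

Let $\Lambda$ be the number of leaves in the subtree of $t$. They contribute at least $\Lambda/(2e)$ to $F_t$. The subtree has at most $3\cdot2^{k-1}\Lambda/N_{k-1}\le12\cdot2^k\Lambda/N_k$ vertices of type $k$. Since $N_k\le8^k$,

$$0\le P_k\ln P_k\le\tfrac12(\ln8)\,\delta\sqrt{kN_k}.$$

So the other vertices subtract at most $6(\ln8)\delta E\Lambda\le\Lambda/(4e)$. Thus $F_t\ge\Lambda/(4e)$.

Lemma 9 now applies, with $F_o\ge N_n/(4e)$ and $l=2\operatorname{card}\mathcal T_n\le CN_n$. This proves the assertions on finite systems.

A critical point of their direct sum restricts to a critical point of each summand, and that point is unique. As $F_o\to\infty$ with $n$, no critical point of the sum is bounded.

*Embedding in $\mathbb Z^3$.* Take all $B_k=8$, so that $\varepsilon_k=\sqrt k\,2^{-k/2}$ is summable. Place the root at $2^n(1,1,1)$. Join a node $z$ of level $k$ to the nodes $z+2^{k-1}(\pm1,\pm1,\pm1)$ by moving along the three axes in turn.

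The coordinates of a node of level $k$ are odd multiples of $2^k$. The paths descending from different nodes of level $k$ are disjoint. At each point of these paths, at least two coordinates have $2$-adic valuation $k-1$ or $k$, so the median of the three valuations is $k-1$ or $k$.

A lattice point is therefore used for at most two values of $k$, and by at most $16$ vertices. After dilation by $4$, the indices $t,t^*$ can be placed at distinct lattice points, with sets $S_j$ of bounded diameter. For the direct sum, translate the trees apart.

(b) Fix an integer $L\ge(\ln2)/\varepsilon$.

*The first system.* Take the complete binary tree of depth $n$ and divide each edge into $L$ edges. Its balls have at most $C_L2^{r/L}$ points. Put $p_t=1/e$ at the leaves and $p_t=1$ elsewhere, and choose $\sigma$ with $(1+\sigma)^{-L}\ge\frac34$. Lemma 9 applies, and $F_o\ge(3/2)^n/e$.

Add indices $t^{**}$ and restrictions $A_t'=E_t+E_{t^{**}}$ with data $b_t'=p_t+1$. The critical point extends by zero coordinates. The solution $Z$ extends by entries in $[\frac12,2]$. Condition (2) persists after division by $12$, and the balls are at most three times as large as those of the tree. Moreover,

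$$\sum_tA_t+3\sum_tA_t'\ge I .$$

The direct sum over $n$ has the required properties.

*The second system.* Let $S$ be the infinite $3$-regular tree with each edge divided into $L$ edges. Prescribe $X_{ss}=1$, and $X_{st}=\rho$ for adjacent $s,t$, where $0<\rho<1$ and

$$L^2(1-\rho)<1-\tfrac{2\sqrt2}3 .\tag{11}$$

To find a strictly positive completion, choose a root and an integer $n$ with $1-1/n>\rho$. For $0\le i<n$, delete the edges whose endpoint nearer to the root has depth congruent to $i$ modulo $n$. Let $Y_i$ have entry $1$ at pairs of points in the same component, and $0$ elsewhere. The components have bounded size, so $Y_i$ is bounded and nonnegative. The average of the $Y_i$ has unit diagonal and entries $1-1/n$ on the edges. A suitable convex combination of this average with $I$ is a strictly positive solution.

Suppose that there is exactly one bounded critical point. Then $X_0$ is invariant under all automorphisms of the tree. Its compression $X'$ to the vertices of degree $3$ has entries depending only on the distance. Hence $X'$ commutes with the adjacency matrix $T$ of the $3$-regular tree.

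By Kesten's theorem [12], $\|T\|=2\sqrt2$. So $(2\sqrt2I-T)X'\ge0$. Its diagonal entries give $\rho'\le2\sqrt2/3$, where $\rho'$ is the entry of $X'$ at neighbouring vertices.

On the other hand, the columns of $X_0^{1/2}$ are unit vectors, and adjacent ones are at distance $\sqrt{2-2\rho}$. The triangle inequality gives $1-\rho'\le L^2(1-\rho)$. Together with $\rho'\le2\sqrt2/3$, this contradicts (11). ∎

**10 Remarks** (i) Suppose that $S\subset\mathbb Z^\nu$ and that the restrictions are uniformly independent and of bounded range. Theorems 1 and 2 apply to all such systems if $\nu\le2$, and to completion problems for every $\nu$. The diagonal need not be prescribed. For fixed constants, the total cost in Theorem 2(c) is $O(l\ln^{\nu+2}(1/\varepsilon))$. We have not tried to optimize the constants, which can be very large.

(ii) The dependence on $\gamma$ cannot be removed, even on $\mathbb Z$. Consider

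$$X_{ii}=X_{i+1,i+1}\quad(1\le i\le l-2),\qquad X_{l-1,l-1}+X_{ll}=\tfrac1{10}.$$

The matrix $I/20$ is a solution. The maximum entropy solution is $\operatorname{diag}(p,\dots,p,q)$, with $1+\ln q=(l-1)(1+\ln p)$ and $p<e^{-2}$. Hence $q\le e^{-l}$.

(iii) For the completion problem in Theorem 3(b), we have not decided whether it is existence or uniqueness that fails.

**11 Example** The uniform bounds of Theorem 1 fail if the entropy is replaced by $\ln\det X$. The following is a finite form of the phenomenon known from multidimensional spectral estimation [13].

Let $S=(\mathbb Z/N\mathbb Z)^3$ with $N\ge10$ even. Prescribe $X_{ss}=1$, and $X_{st}=\frac35$ for nearest neighbours. Let $G$ be the Gram matrix of the normalized indicator functions of the translates of a $5\times5\times5$ cube. Then $X=\frac14I+\frac34G$ is a solution with $\frac14I\le X\le94I$. By Theorem 1, the maximum entropy completions and their inverses are bounded uniformly in $N$.

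The completion $Y_N$ of maximal determinant is unique, and its inverse vanishes at the unspecified positions [11]. By symmetry $Y_N^{-1}=aI-bT$, where $T$ averages over the six neighbours. Both $1$ and $-1$ are eigenvalues of $T$, so $a-|b|=\|Y_N\|^{-1}$. The diagonal of $Y_N^{-1}Y_N$ gives $a-\frac35b=1$. Hence $a$ and $b$ are bounded.

Suppose that $\|Y_N\|$ stays bounded along a subsequence. Along a further subsequence, $b/a\to z\in(-1,1)$. Put $\kappa=\frac13(\cos\vartheta_1+\cos\vartheta_2+\cos\vartheta_3)$. Passing to the limit in the Fourier sums gives

$$\frac35=\frac{\int\kappa\,(1-z\kappa)^{-1}}{\int(1-z\kappa)^{-1}},$$

with normalized integrals over the $3$-torus.

The odd moments of $\kappa$ vanish and the even ones are positive. So the denominator is at least $1$, and the numerator is at most

$$\sum_{k\ge1}\int\kappa^k=\int(1-\kappa)^{-1}-1=0.516\ldots,$$

by Watson's evaluation [17]. This is a contradiction. Therefore $\|Y_N\|\to\infty$.
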